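# A Short Proof for the Modulo-Additive Compound Information Bottleneck at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Dikshtein, Weinberger and Shamai that solves the compound information bottleneck problem in the following setting: the source is uniform on $\mathbb Z_n$, the uncertain channel and the representation are both modulo-additive, and the bound on the entropy of the channel noise is at least $\log(n-1)$. In this regime, a regular and a negative Hamming distribution form a saddle point. We obtain both saddle-point inequalities from one comparison lemma. Its proof compares a convex function of one variable with a secant, after which every coordinate contributes a nonnegative term. The same computation shows that the optimizers are unique up to cyclic shifts, except when an entropy constraint equals $\log n$ or the representation may be noiseless.

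## I. Introduction and Problem Formulation

The information bottleneck method [1] compresses an observation $\mathsf Y$ into a representation $\mathsf Z$ that retains as much information as possible about a hidden variable $\mathsf X$. It presumes that the law of $(\mathsf X,\mathsf Y)$ is known. Dikshtein, Weinberger and Shamai [2] introduced the *compound information bottleneck* (COMIB), in which this law is chosen adversarially from a given class. The resulting program is

$$
\max_{\mathsf P_{\mathsf Z|\mathsf Y}}\ \min_{\mathsf P_{\mathsf X\mathsf Y}}\ I(\mathsf X;\mathsf Z),\qquad \mathsf X\to\mathsf Y\to\mathsf Z,
$$

where each player is confined to a prescribed set.

We consider their modulo-additive model. Let $n\ge2$, let $\mathsf X$ be uniform on $\mathbb Z_n$, and let

$$
\mathsf Y=\mathsf X\oplus\mathsf W,\qquad \mathsf Z=\mathsf Y\oplus\mathsf V,
$$

with $\mathsf X,\mathsf W,\mathsf V$ independent. The adversary picks the probability mass function (PMF) $\mathbf w$ of $\mathsf W$ subject to $H(\mathbf w)\le\eta_1$, which is a privacy funnel (PF) constraint. The designer picks the PMF $\mathbf v$ of $\mathsf V$ subject to the bottleneck constraint $H(\mathbf v)\ge\eta_2$. Writing $*$ for cyclic convolution, we have $I(\mathsf X;\mathsf Z)=\log n-H(\mathbf w*\mathbf v)$. The COMIB value is therefore $\log n-R^{\mathrm{mod}}(\eta_1,\eta_2)$, where

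$$
R^{\mathrm{mod}}(\eta_1,\eta_2)\triangleq\min_{\mathbf v\colon H(\mathbf v)\ge\eta_2}\ \max_{\mathbf w\colon H(\mathbf w)\le\eta_1}H(\mathbf w*\mathbf v).\tag{1}
$$

The main result for this model, [2, Thm. 4], solves (1) in the low-SNR regime $\eta_1\ge\log(n-1)$. In this note we prove that theorem from first principles. The references below are for credit and comparison, and none of their results is used in the proof.

### A. Related work

The proof in [2] treats the two players separately. It follows the entropy along a curve of three-coordinate vectors with fixed sum and fixed entropy, and then uses this analysis to improve any candidate of the wrong shape. The maximization is written out, and the minimization is omitted as similar. The method comes from Witsenhausen [3, Lemma 7], who found the minimum output entropy of a regular Hamming channel at a given input entropy (see also [4]).

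Other proofs of the underlying extremal facts are known. Gu and Polyanskiy [5, Prop. 17] solve the minimization, with uniqueness, for Hamming parameters of either sign. They analyze the boundary of the simplex, apply the KKT conditions, and compare the remaining two-valued candidates. Berry and Sanders [6, Thm. 1] determine both extremes of one generalized entropy when another is fixed, again by reduction to three coordinates. Cîrtoaje's equal variable theorem [7] is a result of the same kind for power sums.

Our argument belongs instead to the classical family of sign-change methods [8]. Brady [9, Thm. 5.2] counts sign changes to identify extremal vectors with prescribed power sums. The device of subtracting a combination of the constraint functions that vanishes at the crossing points is used in [10], and at the level of first derivatives, as here, in [11]. The closest short argument we know is the proof of [12, Lemma IV.6], which concerns PMFs with a fixed geometric mean. It first bounds the largest entry by that of the extremal vector. It then constructs an interpolant with a double and a simple node, and determines the sign of the error using Rolle's theorem twice.

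The convex function $\psi$ below already appears in [2]. What we add is the comparison in Lemma 1, with its choice of nodes: *the smallest entry of one PMF and the largest entry of the other*. With this choice an ordinary secant suffices, and one statement serves both players. No optimizer has to be perturbed, no entry has to be bounded in advance, and the entropy constraints need not first be shown to be active.

### B. Notations and Preliminaries

Logarithms are natural, $0\log0=0$, and $\bar t\triangleq1-t$. The set of PMFs on $\mathbb Z_n$ is $\Delta_n$. We write $\mathbf u$ for the uniform PMF and $\mathbf e$ for the point mass at $0$. For $t\in\mathcal J\triangleq[-\frac1{n-1},1]$, define

$$
T_t\mathbf p\triangleq t\,\mathbf p+\bar t\,\mathbf u,\qquad
\mathbf h_t\triangleq T_t\mathbf e=\Big(t+\frac{\bar t}{n},\ \frac{\bar t}{n},\ \dots,\ \frac{\bar t}{n}\Big).
$$

In the terminology of [2], $\mathbf h_t$ is the regular $(t,n)$-Hamming PMF when $t\ge0$. When $t\le0$ it is, up to a cyclic shift, the $(t,n,n)$ negative-Hamming PMF. Since $\mathbf p*\mathbf e=\mathbf p$ and $\mathbf p*\mathbf u=\mathbf u$,

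$$
\mathbf p*\mathbf h_t=T_t\mathbf p,\qquad T_s\mathbf h_t=\mathbf h_{st}.\tag{2}
$$

The entropy of $\mathbf h_t$ is

$$
\Phi(t)\triangleq-\Big(t+\frac{\bar t}{n}\Big)\log\Big(t+\frac{\bar t}{n}\Big)-\frac{(n-1)\bar t}{n}\log\frac{\bar t}{n}.
$$

This function is continuous and strictly concave on $\mathcal J$, with maximum $\Phi(0)=\log n$. Hence it increases from $\log(n-1)$ to $\log n$ on $[-\frac1{n-1},0]$, and decreases from $\log n$ to $0$ on $[0,1]$.

## II. Results – An Overview

The following is [2, Thm. 4], with the uniqueness of the optimizers made explicit.

**Theorem 1.** *Let $n\ge2$, $\log(n-1)\le\eta_1\le\log n$ and $0\le\eta_2\le\log n$. Let $\alpha\in[0,1]$ and $\beta\in[-\frac1{n-1},0]$ be the unique roots of $\Phi(\alpha)=\eta_2$ and $\Phi(\beta)=\eta_1$. Then, for all $\mathbf w,\mathbf v\in\Delta_n$ with $H(\mathbf w)\le\eta_1$ and $H(\mathbf v)\ge\eta_2$,*

$$
H(\mathbf w*\mathbf h_\alpha)\ \le\ H(\mathbf h_\beta*\mathbf h_\alpha)\ \le\ H(\mathbf h_\beta*\mathbf v).\tag{3}
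$$

*Consequently, $\mathbf v=\mathbf h_\alpha$ and $\mathbf w=\mathbf h_\beta$ are optimal in (1), and*

$$
R^{\mathrm{mod}}(\eta_1,\eta_2)=\Phi(\alpha\beta)
=-\Big(\alpha\beta+\frac{\overline{\alpha\beta}}{n}\Big)\log\Big(\alpha\beta+\frac{\overline{\alpha\beta}}{n}\Big)-\frac{(n-1)\overline{\alpha\beta}}{n}\log\frac{\overline{\alpha\beta}}{n}.
$$

*If $\eta_1<\log n$, the minimizers in (1) are exactly the cyclic shifts of $\mathbf h_\alpha$. If $0<\eta_2<\log n$, the maximizers against $\mathbf v=\mathbf h_\alpha$ are exactly the cyclic shifts of $\mathbf h_\beta$.*

**Remark 1.** The exceptions to uniqueness cannot be removed in general. If $\eta_1=\log n$, the adversary can play $\mathbf u$, and every feasible $\mathbf v$ is optimal. If $\eta_2=\log n$, then $\mathbf h_\alpha=\mathbf u$, and every feasible $\mathbf w$ is a maximizer. If $\eta_2=0$, then $\mathbf h_\alpha=\mathbf e$, and every $\mathbf w$ of entropy $\eta_1$ is a maximizer.

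## III. Proofs

We first give a condition under which a Hamming channel preserves the order of two entropies. Each inequality in (3) is an instance of it.

### A. A Comparison Lemma

**Lemma 1.** *Let $\mathbf p,\mathbf q\in\Delta_n$, and put $a\triangleq\min_i q_i$ and $b\triangleq\max_i p_i$. Suppose that $H(\mathbf p)\ge H(\mathbf q)$ and that*

$$
q_i=a\quad\text{or}\quad p_i=b\qquad\text{for every }i.\tag{4}
$$

*Then $H(T_t\mathbf p)\ge H(T_t\mathbf q)$ for every $t\in\mathcal J$. The inequality is strict if $\mathbf p\ne\mathbf q$ and $t\notin\{0,1\}$.*

**Proof.** The claim is immediate if $\mathbf p=\mathbf q$ or $t\in\{0,1\}$, so we exclude these cases. Then $a<b<1$. Indeed, $a\le\frac1n\le b$, and $a=b$ would make both PMFs uniform. If $b=1$, then $H(\mathbf q)\le H(\mathbf p)=0$, so both are point masses, and (4) at the atom of $\mathbf q$ gives $\mathbf p=\mathbf q$.

Let $c\triangleq\bar t/n$, so that $c>0$ and $t+c\ge0$. For $s<0$, set

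$$
\psi(s)\triangleq t\log(te^s+c),\qquad\text{so that}\qquad \psi'(s)=\frac{t^2}{t+ce^{-s}}.
$$

The denominator is positive and strictly decreasing in $s$. Hence $\psi$ is strictly increasing and strictly convex, for either sign of $t$.

Let $\lambda s+\mu$ be the secant of $\psi$ through $s=\log a$ and $s=\log b$. If $a=0$, take instead the horizontal line of height $\psi(\log b)$. In both cases $\lambda\ge0$, and the function

$$
G(x)\triangleq\lambda\log x+\mu-t\log(tx+c),\qquad 0<x<1,
$$

is positive on $(a,b)$ and negative outside $[a,b]$.

The functions $-x\log x$ and $-(tx+c)\log(tx+c)$ are continuous on $[0,1]$. Their derivatives on $(0,1)$ are $-\log x-1$ and $-t\log(tx+c)-t$. Integrate from $q_i$ to $p_i$ and sum over $i$. Constants in the integrand contribute nothing, because $\sum_i(p_i-q_i)=0$. We obtain

$$
H(T_t\mathbf p)-H(T_t\mathbf q)=\lambda\big[H(\mathbf p)-H(\mathbf q)\big]+\sum_i\int_{q_i}^{p_i}G(x)\,dx.\tag{5}
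$$

The first term on the right is nonnegative, and every integral with $p_i\ne q_i$ is positive:

- If $q_i<p_i$, then $(q_i,p_i)\subseteq(a,b)$, where $G>0$.
- If $p_i<q_i$, then by (4) the interval $(p_i,q_i)$ lies to the left of $a$ or to the right of $b$. There $G<0$, and the integral runs backwards.

Since $\mathbf p\ne\mathbf q$, the right side of (5) is positive. ∎

### B. Proof of Theorem 1

Cyclic shifts of $\mathbf w$ and $\mathbf v$ affect neither the constraints nor the entropies in (3). We may thus assume that $w_0$ is a smallest entry of $\mathbf w$, and that $v_0$ is a largest entry of $\mathbf v$.

Since $\beta\le0$, the PMF $\mathbf h_\beta$ attains its maximum at every $i\ne0$. So $(\mathbf p,\mathbf q)=(\mathbf h_\beta,\mathbf w)$ satisfies (4), and $H(\mathbf h_\beta)=\eta_1\ge H(\mathbf w)$. Lemma 1 with $t=\alpha$ gives

$$
H(T_\alpha\mathbf w)\le H(T_\alpha\mathbf h_\beta)=\Phi(\alpha\beta).\tag{6}
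$$

Since $\alpha\ge0$, the PMF $\mathbf h_\alpha$ attains its minimum at every $i\ne0$. So $(\mathbf p,\mathbf q)=(\mathbf v,\mathbf h_\alpha)$ satisfies (4), and $H(\mathbf v)\ge\eta_2=H(\mathbf h_\alpha)$. Lemma 1 with $t=\beta$ gives

$$
H(T_\beta\mathbf v)\ge H(T_\beta\mathbf h_\alpha)=\Phi(\alpha\beta).\tag{7}
$$

By (2), these are the two inequalities in (3). The first shows that the inner maximum in (1) equals $\Phi(\alpha\beta)$ at $\mathbf v=\mathbf h_\alpha$, and is attained by $\mathbf h_\beta$. The second shows that the inner maximum is at least $\Phi(\alpha\beta)$ at every feasible $\mathbf v$. Hence $R^{\mathrm{mod}}(\eta_1,\eta_2)=\Phi(\alpha\beta)$.

Finally, if $\eta_1<\log n$, then $\beta<0$, and (7) is strict unless $\mathbf v=\mathbf h_\alpha$. If $0<\eta_2<\log n$, then $0<\alpha<1$, and (6) is strict unless $\mathbf w=\mathbf h_\beta$. Undoing the shifts gives the uniqueness statements. ∎

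## IV. Concluding Remarks

We have reduced the low-SNR modulo-additive COMIB theorem to identity (5) and the sign of its integrand. The group structure enters only through (2) and shift invariance, so the proof applies unchanged to any abelian group of order $n$.

The assumption $\eta_1\ge\log(n-1)$ is used only to provide a root $\beta\le0$ in $\mathcal J$. Below this threshold no such root exists. We make no claim for that range, for which [2] gives bounds. As in [2, Thm. 4], the representation is also required to be modulo-additive. This is a real restriction: for $n\ge3$ and small rates, the unrestricted bottleneck problem for a nondegenerate Hamming channel needs $n+1$ representation symbols [4].

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Annu. Allerton Conf. Commun. Control Comput.*, 1999, pp. 368–377.

[2] M. Dikshtein, N. Weinberger, and S. Shamai (Shitz), "The compound information bottleneck outlook," arXiv:2205.04567, 2022.

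[3] H. S. Witsenhausen, "Entropy inequalities for discrete channels," *IEEE Trans. Inf. Theory*, vol. 20, no. 5, pp. 610–616, 1974.

[4] E. Benger, S. Asoodeh, and J. Chen, "The cardinality bound on the information bottleneck representations is tight," arXiv:2305.07000, 2023.

[5] Y. Gu and Y. Polyanskiy, "Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems," arXiv:2005.05444, 2020.

[6] D. W. Berry and B. C. Sanders, "Bounds on general entropy measures," arXiv:quant-ph/0305059, 2003.

[7] V. Cîrtoaje, "The equal variable method," *J. Inequal. Pure Appl. Math.*, vol. 8, no. 1, Art. 15, 2007.

[8] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, no. 4, pp. 1251–1279, 1963.

[9] Z. Brady, "Inequalities and higher order convexity," arXiv:1108.5249, 2011.

[10] A. Eskenazis, P. Nayar, and T. Tkocz, "Sharp comparison of moments and the log-concave moment problem," arXiv:1801.07597, 2018.

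[11] G. Chasapis, A. Eskenazis, and T. Tkocz, "Sharp Rosenthal-type inequalities for mixtures and log-concave variables," arXiv:2203.04139, 2022.

[12] "Yes, follow the leader! On optimal Gaussian scanning," arXiv:2612.45534.
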